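\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\bb}{\boldsymbol}
\newcommand{\X}{\bb{X}}
\newcommand{\Y}{\bb{Y}}
\newcommand{\D}{\bb{D}}
\newcommand{\bv}{\bb{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}

\title{A short proof of meeting time bounds\\ for coupled Gaussian Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound of Ceriani, Pandolfi and Zanella on the expected meeting time of two-step couplings of reversible blocked Gibbs samplers (BGSs) with Gaussian target. The proof combines one identity, namely that maximal reflection coupling preserves the expected distance, with one drift inequality. It gives smaller constants, under the same condition on the coupling threshold, and a bound that holds from every starting point and at every scale of the target. The original inequalities follow under two conditions that their proof uses but their statement omits, and we show that neither condition can be dropped. The same estimates also give geometric tails for the meeting time.
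\end{abstract}

\section{Introduction}
Unbiased Markov chain Monte Carlo removes initialization bias by running two coupled chains until they coincide \citep{GR,JOA}. Its cost is governed by the meeting time $T$, so one would like $T$ to be comparable to the time that a single chain needs to converge.

\citet{CPZ}, henceforth CPZ, studied this question for blocked Gibbs samplers (BGSs). Their coupling uses common random numbers until the chains are within a distance $\varepsilon$, and then tries to merge them block by block. Their main theorem bounds $\E[T]$, for Gaussian targets and reversible scans, by the relaxation time times a logarithmic factor. The hard part of their proof concerns the attempts that fail. They bound the distance conditionally on a failure through moments of truncated Gaussians. This bound diverges as the chains get closer, and the divergence is then offset by an entropy inequality for the index of the failing block.

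In this work we show that there is no need to condition on failure. Under maximal reflection coupling, the difference of the two draws is a nonnegative multiple of the difference of their means. Its expected length is therefore known without any integration. With this fact, a single drift inequality bounds $\E[T]$, and the successive attempts never have to be enumerated.

The article is organized as follows. Section \ref{sec:back} describes the sampler and the coupling. Section \ref{sec:bound} states the bound, derives from it the inequalities of CPZ, and discusses tails. All proofs are in Appendix \ref{sec:proofs}, and none of them relies on a result of CPZ.

\subsection{Related literature}
Contracting first and merging afterwards is the idea behind the one-shot coupling of \citet{RR}; see \citet{BBJJ} for its use with Gibbs samplers. The description of Gaussian Gibbs updates as orthogonal projections goes back to \citet{Amit}, and their autoregressive form can be found in \citet{RS}. From CPZ we keep the use of the norm induced by the precision matrix, both before an attempt and after a failure, and the block-wise total variation estimates.

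The identity for the expected distance is not new: it appears in \citet[Lemma 2.7(i)]{EM}, who also work with functions of the distance that jump at zero, as our drift function does. The drift argument is Foster's classical criterion \citep[Ch.\ 11]{MT}. Our contribution is to show that these two tools replace the analysis of failed attempts, and to obtain a corrected and sharper statement. Among related results, \citet[Appendix E]{DJLV} bound meeting times of scalar autoregressions under maximal reflection coupling, and \citet{PP} bound the variance and cost of unbiased estimators for coupled kernels that contract on average at every step.

\section{Background on couplings and BGSs}\label{sec:back}

\subsection{Notation}
The target is $\pi=N(\bb\mu,\Sigma)$ on $\mathbb{R}^d$, whose coordinates are divided into $K\ge2$ blocks. We write $\bv_k$ for the $k$-th block of a vector $\bv$, and set
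\[
Q=\Sigma^{-1},\qquad \Delta=\mathrm{diag}(Q_{11},\dots,Q_{KK}),\qquad \bar Q=\Delta^{-1/2}Q\Delta^{-1/2}.
\]
The spectral radius is denoted by $\rho(\cdot)$ and the condition number by $\kappa(\cdot)$, and we abbreviate $\kappa=\kappa(\Sigma)=\rho(\Sigma)\rho(Q)$. The Euclidean norm is $\|\cdot\|$, while $\|\bv\|_Q=(\bv^\top Q\bv)^{1/2}$. Finally, $x_+=\max(x,0)$.

\subsection{Blocked Gibbs sampler kernels}
One iteration of a BGS kernel $P$ redraws the blocks $k_1,\dots,k_s$, in this order, from their full conditionals. As in CPZ, we call $P$ reversible if $(k_1,\dots,k_s)=(k_s,\dots,k_1)$.

At the state $\bb x$, the full conditional of block $k$ is Gaussian with covariance $Q_{kk}^{-1}$ and mean $\bb x_k-Q_{kk}^{-1}(Q(\bb x-\bb\mu))_k$. Let $\Pi_k\bv$ be the vector obtained from $\bv$ by replacing $\bv_k$ with $\bv_k-Q_{kk}^{-1}(Q\bv)_k$. Then $\bv-\Pi_k\bv$ is supported on block $k$, and $(Q\Pi_k\bv)_k=\bb0$. Hence $I-\Pi_k$ is the $Q$-orthogonal projection onto the vectors supported on block $k$, and $\Pi_k$ is the complementary projection.

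The autoregression matrix of $P$ is $B=\Pi_{k_s}\cdots\Pi_{k_1}$. If $P$ is reversible, this product reads the same in both directions, so it is self-adjoint for the $Q$-inner product and
\begin{equation}\label{eq:contr}
\|B\bv\|_Q\le\rho(B)\|\bv\|_Q .
\end{equation}
We set $\gamma=-\log\rho(B)$ and assume $\rho(B)<1$, since otherwise there is no finite bound to prove. If $\rho(B)=0$, fractions with denominator $\gamma$ are read as zero.

\subsection{Two-step couplings}\label{sec:alg}
A block update in two chains requires a coupling of two laws $N(\bb\xi,S)$ and $N(\bb\nu,S)$. Let $\bb G$ be standard Gaussian and $\X=\bb\xi+S^{1/2}\bb G$. The \emph{common random number} (crn) coupling, which is the $W_2$-optimal one, sets $\Y=\bb\nu+S^{1/2}\bb G$. A crn update of block $k$ thus applies $\Pi_k$ to the difference of the chains.

The \emph{maximal reflection coupling} \citep{EM,JOA} takes $\bb z=S^{-1/2}(\bb\xi-\bb\nu)$ and sets
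\begin{equation}\label{eq:refl}
\Y=\begin{cases}
\X &\text{with probability }\min\{1,\exp(-\bb z^\top\bb G-\|\bb z\|^2/2)\},\\
\bb\nu+S^{1/2}\left(\bb G-2\,\dfrac{\bb z^\top\bb G}{\|\bb z\|^2}\,\bb z\right)&\text{otherwise.}
\end{cases}
\end{equation}
We call the second case a \emph{failure}. If $f$ and $g$ are the two densities, the first case contributes $\min(f,g)$ to the law of $\Y$, and the reflection in the second case carries $(f-g)_+$ to $(g-f)_+$. So $\Y\sim N(\bb\nu,S)$, and the probability of failure is the total variation distance $2\Phi(\|\bb z\|/2)-1$, where $\Phi$ is the standard normal distribution function.

Write $\D^t=\X^t-\Y^t$ and $T=\min\{t\ge0:\D^t=\bb0\}$. Given a threshold $\varepsilon>0$, Algorithm 1 of CPZ moves from time $t<T$ to time $t+1$ as follows.
\begin{itemize}
\item If $\|\D^t\|>\varepsilon$, it updates the blocks $k_1,\dots,k_s$ by crn, so that $\D^{t+1}=B\D^t$.
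\item If $\|\D^t\|\le\varepsilon$, it makes an \emph{attempt}: it updates the blocks $1,\dots,K$, using \eqref{eq:refl} up to and including the first failure, and crn after it.
\end{itemize}
From time $T$ on, the chains stay equal. The maximal coupling \eqref{eq:refl} is the one used in the proof of CPZ. We allow an attempt to be followed, within the same iteration, by any number of further crn updates. For the forward-backward scan these would be $K-1,\dots,1$, so that each chain has exactly the kernel $P$. Other orders for the attempt are covered by Remark \ref{rem:order}.

\section{Bounds for couplings of Gaussian Gibbs samplers}\label{sec:bound}

\subsection{Bound for reversible chains}
The only assumption on the threshold is that of CPZ:
\begin{equation}\label{eq:eps}
\varepsilon\le\frac{\sqrt{\pi/2}}{K\max(1,\rho(\bar Q))\sqrt{\rho(\Delta)}}\,.
\end{equation}

\begin{thm}[Bound for reversible chains]\label{thm:main}
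Let $P$ be a reversible BGS kernel with target $N(\bb\mu,\Sigma)$, and let $(\X^t,\Y^t)_{t\ge0}$ be coupled as in Section \ref{sec:alg}, with $\varepsilon$ satisfying \eqref{eq:eps}. If $r=\|\X^0-\Y^0\|>0$, then
\begin{equation}\label{eq:main}
\E[T\mid\X^0,\Y^0]\le\left(1+\frac{\log(\sqrt\kappa\,r/\varepsilon)}{\gamma}\right)_{+}+\frac53+\frac{\frac12+\frac13\log(K\sqrt\kappa)}{\gamma}\,.
\end{equation}
\end{thm}

The first term in \eqref{eq:main} bounds the time of the first attempt, and the other two pay for everything that follows it. Since $1/\gamma\le T_{rel}=1/(1-\rho(B))$, the expected meeting time is at most $8/3$ plus the relaxation time times a logarithmic factor. Like $T$ itself, the bound is unchanged when the state space and $\varepsilon$ are rescaled together.

The proof uses two lemmas. The first concerns a single block, and the second a whole attempt.

\begin{lem}\label{lem:refl}
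Under the coupling \eqref{eq:refl},
\[
\Pr(\X\ne\Y)\le\frac{\|\bb z\|}{\sqrt{2\pi}}\qquad\text{and}\qquad \E\|S^{-1/2}(\X-\Y)\|=\|\bb z\|.
\]
\end{lem}

\begin{lem}\label{lem:attempt}
Assume \eqref{eq:eps}, and let $\D'$ be the difference of the chains after an attempt started from any two states at distance at most $\varepsilon$. Then
\[
\Pr(\D'\ne\bb0)\le\frac14\qquad\text{and}\qquad\E\|\D'\|_Q\le K\sqrt{\rho(Q)}\,\varepsilon .
\]
\end{lem}

\begin{rem}
Lemma \ref{lem:refl} takes the place of Lemma 3 of CPZ. For $S=I$ it shows that the expected distance given failure is $\|\bb z\|/(2\Phi(\|\bb z\|/2)-1)$, which tends to $\sqrt{2\pi}$ as $\bb z\to\bb0$. In particular, the lower bound $2/\|\bb z\|$ asserted in that lemma is incorrect. Their main theorem uses only the accompanying upper bound.
\end{rem}

\subsection{Connection to the original bound}
Theorem 1 of CPZ consists of the two inequalities below.

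\begin{cor}\label{cor:cpz}
In the setting of Theorem \ref{thm:main}, suppose that
\[
\text{\rm(a)}\ \ \sqrt\kappa\,r\ge\rho(B)\,\varepsilon,\qquad\qquad\text{\rm(b)}\ \ \varepsilon\le\rho(\Delta^{-1}).
\]
Condition {\rm(b)} holds in particular if $\lambda_{\min}(\Delta)\le1$. Then
\begin{equation}\label{eq:cpz1}
\E[T\mid\X^0,\Y^0]\le3+\frac{4+\log r-2\log\varepsilon+2.5\log\kappa+\log K+\log\rho(\Delta^{-1})}{-\log\rho(B)}\,.
\end{equation}
If moreover \eqref{eq:eps} is an equality, then
\begin{equation}\label{eq:cpz2}
\E[T\mid\X^0,\Y^0]\le3+\frac{4+\log r+3\log K+6\log\kappa}{-\log\rho(B)}\,.
\end{equation}
\end{cor}

Conditions (a) and (b) are missing from the statement in CPZ, but their proof needs both. Their Lemma 7 bounds the time of the first attempt by $\lceil\log(\sqrt\kappa\,r/\varepsilon)/\gamma\rceil$, which is negative when (a) fails. The last line of the proof of their Lemma 9 invokes $\lambda_{\min}(\Delta)\le1$. Corollary \ref{cor:cpz} therefore covers every case that their argument covers, and Theorem \ref{thm:main} supplies a valid bound in all the others. The next example shows that \eqref{eq:cpz1} and \eqref{eq:cpz2} become false if either condition is removed.

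\begin{ex}
Take two scalar blocks, the order $(1,2,1)$ and, for $u>0$,
\[
Q=u\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\text{so that}\qquad B=\begin{pmatrix}0&-1/8\\0&1/4\end{pmatrix}.
\]
Here $\kappa=3$, $\rho(\bar Q)=3/2$ and $\Delta=2uI$. Equality in \eqref{eq:eps} gives $\varepsilon=\sqrt{\pi}/(6\sqrt u)$, and the right-hand sides of \eqref{eq:cpz1} and \eqref{eq:cpz2} do not depend on $u$. Start from $\D^0=r(-1,2)^\top/\sqrt5$. Then $\D^t=4^{-t}\D^0$ up to the first attempt, so $T\ge\log(r/\varepsilon)/\log4$.

If $r=1$ and $u\to\infty$, then (a) holds, but $T\to\infty$ while both bounds stay fixed. If $u=1/2$ and $r\to0$, then (b) holds, but both bounds tend to $-\infty$.
\end{ex}

\subsection{Tails of the meeting time}
Lemma \ref{lem:attempt} also controls the tails of $T$. The next result is not needed for Theorem \ref{thm:main}. Its exponent is linear in $t$, whereas the exponent in Theorem 2 of CPZ is of order $t/\log t$.

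\begin{thm}\label{thm:tail}
In the setting of Theorem \ref{thm:main}, let $\rho(B)>0$ and $t_0=\min\{n\ge0:\|B^n\D^0\|\le\varepsilon\}$. Then $t_0$ is at most the first term of \eqref{eq:main}, and for every integer $t\ge0$
\[
\Pr(T>t_0+t\mid\X^0,\Y^0)\le\exp\left(-\frac{\gamma\,t}{4+2\gamma+\log(K\sqrt\kappa)}\right).
\]
\end{thm}

\appendix
\section{Proofs}\label{sec:proofs}
Throughout, $\X^0$ and $\Y^0$ are fixed and $M=K\sqrt\kappa$.

\subsection{Proof of Theorem \ref{thm:main}}
We first deduce the theorem from Lemma \ref{lem:attempt}, and then prove the two lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h(\bv)=\min\{n\ge0:\|B^n\bv\|\le\varepsilon\}$ be the number of crn iterations that bring a difference $\bv$ within the threshold. By \eqref{eq:contr} we have $\|B^n\bv\|\le\sqrt{\rho(\Sigma)}\,\rho(B)^n\|\bv\|_Q$, so
\begin{equation}\label{eq:h}
h(\bv)\le\left(1+\frac1\gamma\log\frac{\sqrt{\rho(\Sigma)}\,\|\bv\|_Q}{\varepsilon}\right)_+\qquad\text{for }\bv\ne\bb0 .
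\end{equation}
In particular, $h(\D^0)$ is at most the first term of \eqref{eq:main}.

Let $\D'$ be the outcome of an attempt, and put $U=\|\D'\|_Q/(K\sqrt{\rho(Q)}\,\varepsilon)$. Lemma \ref{lem:attempt} says that
\begin{equation}\label{eq:U}
\Pr(U>0)\le1/4\qquad\text{and}\qquad\E[U]\le1 .
\end{equation}
If $U=0$, then $h(\D')=0$. Otherwise, the logarithm in \eqref{eq:h} at $\bv=\D'$ equals $\log(MU)\le\log M+U/e$. Hence
\[
\E[h(\D')]\le b:=\frac14+\frac{\frac14\log M+1/e}{\gamma}\,.
\]

Now define
\[
V(\bv)=h(\bv)+c\,\ind(\bv\ne\bb0),\qquad c=\tfrac43(1+b).
\]
Before the meeting time, each iteration lowers $V$ by at least one in conditional expectation. Indeed, if $\|\D^t\|>\varepsilon$, then $\D^{t+1}=B\D^t$ and $h$ drops by one. If $0<\|\D^t\|\le\varepsilon$, then $V(\D^t)=c$, while the conditional expectation of $V(\D^{t+1})$ is at most $b+c/4=c-1$. From time $T$ on, $V(\D^t)=0$. Therefore
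\[
\Pr(T>t)\le\E[V(\D^t)]-\E[V(\D^{t+1})]\qquad\text{for all }t\ge0,
\]
where the expectations are finite by induction. Summing over $t$ and using $V\ge0$ gives
\[
\E[T]\le V(\D^0)=h(\D^0)+\frac53+\frac{\frac13\log M+4/(3e)}{\gamma}\,.
\]
Since $4/(3e)<1/2$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:refl}]
The first claim follows from $2\Phi(x/2)-1\le x/\sqrt{2\pi}$ for $x\ge0$. For the second we may assume $\bb z\ne\bb0$. By \eqref{eq:refl}, $S^{-1/2}(\X-\Y)=R\bb z$, where $R=0$ on success and $R=1+2\bb z^\top\bb G/\|\bb z\|^2$ on failure. Failure is possible only if $\bb z^\top\bb G+\|\bb z\|^2/2>0$, so $R\ge0$. The marginal means give $\E[R]\,\bb z=\bb z$. Thus $\E\|R\bb z\|=\E[R]\,\|\bb z\|=\|\bb z\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:attempt}]
Let $\bv$ be the initial difference, and let $\bv^{(k)}$ be $\bv$ with its first $k$ blocks set to zero, so that $\|\bv^{(k)}\|\le\varepsilon$. Let $F_k$ be the event that the first failure occurs at block $k$. If no $F_k$ occurs, then $\D'=\bb0$.

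Suppose that the first $k-1$ updates succeed. Outside block $k$, the difference of the chains then agrees with $\bv^{(k)}$. So the two full conditionals of block $k$ have covariance $S=Q_{kk}^{-1}$, and their means differ by $-Q_{kk}^{-1}(Q\bv^{(k)})_k$. The vector $\bb z$ in \eqref{eq:refl} therefore has the deterministic length
\begin{equation}\label{eq:alpha}
\alpha_k=\big\|Q_{kk}^{-1/2}(Q\bv^{(k)})_k\big\|=\big\|(\bar Q\Delta^{1/2}\bv^{(k)})_k\big\|=\big\|(I-\Pi_k)\bv^{(k)}\big\|_Q .
\end{equation}

\emph{Probability of failure.} Block $k$ of $\Delta^{1/2}\bv^{(k)}$ is zero, so in \eqref{eq:alpha} we may replace $\bar Q$ by $\bar Q-\frac12\rho(\bar Q)I$. As $\bar Q$ is positive definite, this matrix has operator norm at most $\frac12\rho(\bar Q)$. By \eqref{eq:eps},
\[
\alpha_k\le\tfrac12\rho(\bar Q)\sqrt{\rho(\Delta)}\,\varepsilon\le\frac{\sqrt{\pi/2}}{2K}\,.
\]
Lemma \ref{lem:refl} now gives $\Pr(\D'\ne\bb0)\le\sum_k\Pr(F_k)\le\sum_k\alpha_k/\sqrt{2\pi}\le1/4$.

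\emph{Expected distance.} Put $a=\sqrt{\rho(Q)}\,\varepsilon$. The last expression in \eqref{eq:alpha} shows that $\alpha_k\le\|\bv^{(k)}\|_Q\le a$ and $\alpha_K=0$. Let $\bb Z_k$ be the difference in block $k$ just after its update. On $F_k$, the whole difference at that moment is $\bv^{(k)}$ with $\bb Z_k$ inserted in block $k$. The remaining updates apply $Q$-orthogonal projections to it, so
\[
\|\D'\|_Q\le a+\|Q_{kk}^{1/2}\bb Z_k\|\qquad\text{on }F_k .
\]
Lemma \ref{lem:refl}, applied given that the first $k-1$ updates succeed, yields $\E[\|Q_{kk}^{1/2}\bb Z_k\|\,\ind(F_k)]\le\alpha_k$. Summing over the disjoint events $F_k$, we obtain $\E\|\D'\|_Q\le a+\sum_{k<K}\alpha_k\le Ka$.
\end{proof}

\begin{rem}\label{rem:order}
Suppose that the attempt follows some other list of $m$ block indices, in which every block appears. Let $\bv^{(i)}$ be $\bv$ with the blocks visited in the first $i$ updates set to zero. The same proof then gives Lemma \ref{lem:attempt}, and hence both theorems, with $m$ in place of $K$ in \eqref{eq:eps} and in the bounds.
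\end{rem}

\subsection{Proof of Corollary \ref{cor:cpz}}
\begin{proof}
If $\lambda_{\min}(\Delta)\le1$, then $\rho(\Delta^{-1})\ge1$. In that case \eqref{eq:eps} and $K\ge2$ give $\varepsilon\le\rho(\Delta)^{-1/2}\le\rho(\Delta^{-1})^{1/2}\le\rho(\Delta^{-1})$, which is (b).

Under (a), the positive part in \eqref{eq:main} can be removed, and \eqref{eq:main} reads
\[
\E[T]\le\frac83+\frac{\frac12+\log r-\log\varepsilon+\frac23\log\kappa+\frac13\log K}{\gamma}\,.
\]
The numerator in \eqref{eq:cpz1} exceeds this one by $\frac72+\frac{11}6\log\kappa+\frac23\log K+\log(\rho(\Delta^{-1})/\varepsilon)$, which is positive by (b). This proves \eqref{eq:cpz1}.

The eigenvalues of $\Delta$ lie between the extreme eigenvalues of $Q$. Hence $\kappa(\Delta)\le\kappa$ and $\rho(\bar Q)\le\rho(Q)\rho(\Delta^{-1})\le\kappa$. Equality in \eqref{eq:eps} thus gives
\[
\varepsilon^{-2}\rho(\Delta^{-1})=\tfrac2\pi K^2\max(1,\rho(\bar Q))^2\,\kappa(\Delta)\le K^2\kappa^3,
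\]
and \eqref{eq:cpz2} follows from \eqref{eq:cpz1}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}
\begin{proof}
We keep the notation of the proof of Theorem \ref{thm:main}, where $t_0=h(\D^0)$ was bounded. Put $\theta=1/(4+2\gamma+\log M)$, $q=e^{\theta\gamma}$ and $W(\bv)=q^{h(\bv)}\ind(\bv\ne\bb0)$.

If $\|\D^t\|>\varepsilon$, then $qW(\D^{t+1})\le W(\D^t)$. If $0<\|\D^t\|\le\varepsilon$, then $W(\D^t)=1$. In this case, on $\{U>0\}$, inequality \eqref{eq:h} and $\theta\le1$ give
\[
qW(\D')\le q^2M^\theta\max(1,U)^\theta\le q^2M^\theta(1+\theta U).
\]
By \eqref{eq:U} it follows that
\[
q\,\E[W(\D')]\le\tfrac14q^2M^\theta(1+4\theta)\le\tfrac14e^{\theta(2\gamma+\log M+4)}=e/4<1 .
\]
Thus $\E[W(\D^{t+1})]\le\E[W(\D^t)]/q$ for all $t$. Since $W\ge1$ away from $\bb0$, we conclude that $\Pr(T>t_0+t)\le\E[W(\D^{t_0+t})]\le q^{-t}$.
\end{proof}

\end{document}
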